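# From One Request to a Training Loop: How Many Modes Selection Can Keep

Claude

*Autonomous unpublished manuscript*

## Abstract

Self-training often draws $N$ candidates per request, keeps one, and retrains on $n$ kept outputs. Favouring rare candidates is a natural defence against the resulting loss of diversity. We ask how many content modes the best possible selector can keep. We use the resampling model of collapse: the generator reproduces the mode frequencies of its training set, and no fresh data enter. The selector sees only its own pool, but may follow a schedule fixed in advance.

When each generation replaces the whole training set, every selector is left with $\tilde O(\sqrt N\,n^{3/4})$ modes in expectation after $n^{1/4}$ generations. For $100\le N\le\sqrt n$, we construct an initial set and a periodic schedule that keep $\sqrt N\,n^{3/4-20/N-o(1)}$ modes for superpolynomially many generations. The exponent $3/4$ is therefore exact in this range as $N\to\infty$.

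When uniformly random items are replaced one at a time, the limit falls to $O(\sqrt{nN})$ after $\sqrt n\log n$ generations. For $3\le N\le\sqrt n$, density-aware selection with at most $N/2$ survivors reaches this limit on equally rewarded, separated modes, within a factor $O(\sqrt{\log n})$ over polynomial horizons.

## 1 Introduction

Inference-time selection generates a pool of candidates and delivers one. Anonymous (2027) shows that a diverse set of survivors need not give diverse outputs, because the candidate with the best preview often wins anyway. That paper proposes *density-aware selection*, which penalises candidates that have close neighbours in the pool and may discard the best preview. It closes by pointing to loops, such as self-training, in which selected outputs shape later candidates.

In a loop, losses accumulate. A mode missing from one training set is missing from every later one, and without selection only about $n/t$ of $n$ distinct modes remain after $t\le n$ generations (Suresh et al., 2024). A selector that favours rare modes pushes back. Its evidence is thin, however, since a pool of $N$ candidates says little about which of many modes is about to disappear. Analysing one rule cannot tell us whether a better rule would remove the problem.

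We therefore optimise over all selectors, and call the largest expected number of surviving modes the *capacity* of the loop. Classical models of rare-type advantage suggest a capacity of order $\sqrt n$ for a fixed pool size. We find that this is correct for all selectors when the training set changes gradually, and wrong when it is replaced in batches. Within the resampling model of Section 3, our results are as follows.

- We determine the capacity exponent of batch retraining. Over polynomial horizons beyond an initial transient, the capacity is $\sqrt N\,n^{3/4+o(1)}$ whenever $N\to\infty$ and $N\le\sqrt n$. For each fixed $N\ge100$, the exponent lies between $3/4-20/N$ and $3/4$.
- We prove that continual retraining with random deletion has long-run capacity $O(\sqrt{nN})$. A monitor that sends the selector $b$ bits per generation raises the bound only to $O(\sqrt{n(N+b)})$.
- We show that density-aware selection nearly attains the continual limit on equally rewarded, separated modes. The two kinds of retraining thus differ by a factor $n^{1/4+o(1)}$ in the regime of the first item, although they generate the same number of candidates.

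## 2 Related work

**Diversity-aware selection.** Anonymous (2027) analyses single requests to a frozen generator, using a score related to fitness sharing (Goldberg & Richardson, 1987). Our upper bounds cover its selectors, whether or not they keep the preview champion.

**Model collapse.** Shumailov et al. (2024), Seddik et al. (2024) and Suresh et al. (2024) study the loss of symbols under repeated resampling without selection. Ferbach et al. (2024) show that curation by a fixed reward concentrates the infinite-sample recursion on reward maximisers. Falahati et al. (2026) show that pluralistic preferences can avert this concentration. Other remedies add or retain real data (Bertrand et al., 2024; Gerstgrasser et al., 2024). We ask what arbitrary curation alone can achieve against finite-sample noise.

**Balancing selection.** Our two loops are the Wright–Fisher and Moran models with frequency-dependent fitness. The number of alleles maintained by particular forms of rare-type advantage is a classical subject (Wright, 1939; Kimura & Crow, 1964; Czuppon & Billiard, 2022). Theorem 4 belongs to that tradition, and its square-root scale is familiar there. We know of no earlier counterpart to the bounds over all pool rules, or to the exponent $3/4$.

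**Opinion dynamics.** Rules that adopt one of several sampled opinions are mostly studied for the speed of consensus (Cooper et al., 2024). Becchetti et al. (2024) show that synchronous updates can greatly accelerate the spread of one bit. Kang et al. (2021) preserve every opinion by letting agents with a memory bit refuse to change. Items in our loops cannot refuse deletion.

**Techniques.** We borrow Maurey's sampling argument (Pisier, 1981), the comparison of a path with its time reversal (Crooks, 1999), and the symmetry behind von Neumann's (1951) fair coin. Bounding control by the information it uses is the theme of data-rate theorems (Tatikonda & Mitter, 2004).

## 3 Selection in a training loop

**Generator and selector.** A training set holds $n\ge3$ items, each belonging to a content mode. The generator samples modes with their frequencies $p$ in that set. A request draws an ordered pool of $N\ge2$ independent candidates, and a *selector* returns one of them by an arbitrary randomised rule. This includes previews, rewards, features and pruning, provided each candidate's attributes are drawn independently given its mode. The output has mode $i$ with probability

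$$T_i(p)=\sum_{x_1,\dots,x_N}p_{x_1}\cdots p_{x_N}\Pr\{\text{the output has mode }i\mid x_1,\dots,x_N\}.\tag{1}$$

Thus $T_i$ is a homogeneous polynomial of degree $N$ with nonnegative coefficients, and it is divisible by $p_i$. We call $f_i=T_i/p_i$ the *fitness* of mode $i$.

A *schedule* is a sequence of selectors fixed in advance. It may depend on the initial training set and may treat every mode differently. It cannot consult the current training set or earlier pools.

**Two loops.** In the *batch loop*, each generation runs $n$ independent requests with one selector, and their outputs become the next training set. The mode counts satisfy

$$X^t\sim\operatorname{Multinomial}\big(n,\,T^t(X^{t-1}/n)\big).$$

In the *continual loop*, each step deletes a uniformly random item, runs one request on the remaining $n-1$ items, and adds its output. The selector may change at every step, and $n$ steps make one generation.

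**Capacity.** Let $K_t$ be the number of modes present after $t$ generations. It never increases. The capacities $\operatorname{cap}_{\rm batch}(t)$ and $\operatorname{cap}_{\rm cont}(t)$ are the suprema of $\mathbb EK_t$ over initial sets and schedules. Logarithms are natural unless a base is shown, and $c,C$ denote positive absolute constants.

## 4 What no selector can keep

**Theorem 1 (Batch limit).** *In the batch loop, for every initial set, every schedule and every $t\ge1$,*

$$\mathbb EK_t\le C\Big(\sqrt N\,n^{3/4}(\log n)^{1/4}+\frac{n\log n}{t}\Big).$$

The proof compares two quantities. If all fitnesses are fixed in advance, keeping $K$ modes is exponentially unlikely, at a rate of order $K^2/n$ per generation. A selector can improve on this only by making fitness respond to the current training set. However, the entire fitness vector can be approximated from about $\sqrt n$ sample pools, so the response is worth only $\tilde O(N\sqrt n)$ nats per generation. Balancing the two gives the exponent $3/4$ (Appendix A.2).

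**Gradual replacement is more restrictive.** For the continual loop we also allow a *$b$-bit monitor*. It sees the whole history and sends one of $2^b$ messages at the start of each generation. Selectors may depend on all messages so far. The case $b=0$ is an ordinary schedule.

**Theorem 2 (Continual limit).** *Let $N\le n-1$. In the continual loop with a $b$-bit monitor, for every initial set, every choice of selectors and every $t\ge1$,*

$$\mathbb EK_t\le1+\sqrt{n(N+2+2b)}+\frac{32\,n\log n}{t}.$$

Here the relevant property of Eq. (1) is its degree. Adding one item changes $T_i/p_i$ so little in the downward direction that the selector can be run backwards in time, at a cost of about $N$ nats per generation. Random deletion again contributes about $K^2/n$ (Appendix A.3). In particular, an external archive that sustains $K\gg\sqrt{nN}$ modes in the long run must send $\Omega(K^2/n)$ bits per generation.

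## 5 Selectors that reach the limits

**An equalising schedule.** Theorem 1 leaves far more room than the square-root scale, and that room can be used.

**Theorem 3 (Attaining the batch limit).** *There is a sequence $\delta_n\to0$ with the following property. For all sufficiently large $n$ and all $100\le N\le\sqrt n$, there are an initial set with at least*

$$\sqrt N\,n^{3/4-20/N-\delta_n}$$

*modes and a periodic schedule under which the batch loop loses no mode in $t$ generations with probability at least $1-t\exp(-2^{\sqrt{\log n}})$.*

Suppose the selector delivers mode $i$ or mode $j$ only when it sees both, choosing each equally often. Both output probabilities are then proportional to $p_ip_j$. One batch therefore removes the imbalance between the two modes, although no pool reveals which was rarer.

This operation can act on about $M=N\sqrt n$ modes at once, because each designated pair still meets in about $nN^2/M^2$ pools. It also adds the logarithmic errors of the two modes, so naive repetition is unstable. A recursion on blocks of modes keeps this amplification subpolynomial.

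The schedule serves cohorts of $M$ modes in turn. A mode waits about $K/M$ generations between services and can safely wait about $n/K$. This gives $K^2\approx nM$, matching Theorem 1. Appendix A.4 contains the construction.

**Density-aware selection.** In the continual loop, a much simpler rule is nearly optimal. We use the separated-mode model of Anonymous (2027), in which the kernel similarity is one within a mode and a constant below one across modes. With equal rewards, density keeps the $k$ candidates whose modes occur least often in the pool and delivers one of them. Ties are broken uniformly and independently at both stages.

**Theorem 4 (Density in the continual loop).** *Consider this selector with $1\le k\le N/2$ and $3\le N\le K\le n$. Start from $K$ modes with at least $\lfloor n/K\rfloor$ items each. The continual loop loses no mode in $t\ge1$ generations with probability at least $1-4n^2t\exp(-c\,nN/K^2)$.*

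**Corollary 1 (Capacities).** *Fix $a\ge1$. Let $n\to\infty$ with $N\to\infty$, $N\le\sqrt n$ and $\sqrt n\log n\le t\le n^a$. Then, for a constant $c_a>0$,*

$$\operatorname{cap}_{\rm batch}(t)=\sqrt N\,n^{3/4+o(1)},\qquad c_a\sqrt{nN/\log n}\le\operatorname{cap}_{\rm cont}(t)\le C\sqrt{nN}.$$

*The continual bounds also hold for each fixed $N\ge3$.*

*Proof.* Theorems 1 and 3 give the first statement. For the second, use Theorem 2 with $b=0$, and Theorem 4 with $K$ a sufficiently small multiple of $\sqrt{nN/\log n}$. □

## 6 Conclusion

In the resampling model, selection from small pools can hold a growing number of modes for a long time, but that number is sublinear in the size of the training set. The exponent depends on how the set is replaced. Continual replacement gives $1/2$, and penalising crowding nearly attains it. Batch replacement gives $3/4$ for growing pools, because simultaneous updates can remove imbalances that no request observes.

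The model excludes fresh data, selective deletion and generators that create new modes. The schedule of Theorem 3 uses mode labels, a clock and one dominant reservoir mode. It settles how many modes can be kept, and says nothing about how evenly they can be delivered. The exact batch exponent for fixed $N$, and the factor $\sqrt{\log n}$ in the continual loop, remain open.

## References

Anonymous. From set diversity to output diversity: Progressive selection for inference-time alignment. Under review at ICLR, 2027.

L. Becchetti, A. Clementi, F. Pasquale, L. Trevisan, R. Vacus, and I. Ziccardi. The minority dynamics and the power of synchronicity. *SODA*, 2024.

Q. Bertrand, A. J. Bose, A. Duplessis, M. Jiralerspong, and G. Gidel. On the stability of iterative retraining of generative models on their own data. *ICLR*, 2024.

C. Cooper, F. Mallmann-Trenn, T. Radzik, N. Shimizu, and T. Shiraga. Asynchronous 3-majority dynamics with many opinions. arXiv:2410.11172, 2024.

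G. E. Crooks. Entropy production fluctuation theorem and the nonequilibrium work relation for free energy differences. *Physical Review E*, 60, 1999.

P. Czuppon and S. Billiard. Revisiting the number of self-incompatibility alleles in finite populations: From old models to new results. *Journal of Evolutionary Biology*, 35, 2022.

A. Falahati, M. Mohammadi Amiri, K. Larson, and L. Golab. Curated synthetic data doesn't have to collapse: A theoretical study of generative retraining with pluralistic preferences. arXiv:2605.07724, 2026.

D. Ferbach, Q. Bertrand, A. J. Bose, and G. Gidel. Self-consuming generative models with curated data provably optimize human preferences. arXiv:2407.09499, 2024.

M. Gerstgrasser et al. Is model collapse inevitable? Breaking the curse of recursion by accumulating real and synthetic data. arXiv:2404.01413, 2024.

D. E. Goldberg and J. Richardson. Genetic algorithms with sharing for multimodal function optimization. *International Conference on Genetic Algorithms*, 1987.

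N. Kang, F. Mallmann-Trenn, and N. Rivera. Diversity, fairness, and sustainability in population protocols. arXiv:2105.09926, 2021.

M. Kimura and J. F. Crow. The number of alleles that can be maintained in a finite population. *Genetics*, 49, 1964.

G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'analyse fonctionnelle*, École Polytechnique, 1981.

M. E. A. Seddik, S.-W. Chen, S. Hayou, P. Youssef, and M. Debbah. How bad is training on synthetic data? A statistical analysis of language model collapse. arXiv:2404.05090, 2024.

I. Shumailov, Z. Shumaylov, Y. Zhao, N. Papernot, R. Anderson, and Y. Gal. AI models collapse when trained on recursively generated data. *Nature*, 631, 2024.

A. T. Suresh, A. Thangaraj, and A. N. K. Khandavally. Rate of model collapse in recursive training. arXiv:2412.17646, 2024.

S. Tatikonda and S. Mitter. Control under communication constraints. *IEEE Transactions on Automatic Control*, 49, 2004.

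J. von Neumann. Various techniques used in connection with random digits. *National Bureau of Standards Applied Mathematics Series*, 12, 1951.

S. Wright. The distribution of self-sterility alleles in populations. *Genetics*, 24, 1939.

**Guide to the appendix.** Appendix A.1 gives a lemma shared by the two upper bounds. Appendices A.2 to A.5 prove Theorems 1 to 4 in order. In the upper bounds, mode indices range over the $K_0\le n$ modes initially present.

## A Proofs

### A.1 Restarting the loop

**Lemma 1.** *Let $A\ge1$ and $B\ge n$. Suppose that, for all $s\ge0$ and $t\ge1$,*

$$\mathbb E\big[(K_{s+t}-1)^2\mid\text{history up to }s\big]\le A+BK_s/t.$$

*Then $\mathbb EK_t\le1+\sqrt A+8B/t$ for all $t\ge1$.*

*Proof.* We show $\mathbb EK_t\le1+\sqrt A+4B/t$ when $t$ is a power of two. This is trivial for $t=1$. If it holds for $t$, then with $z=B/t$,

$$(\mathbb EK_{2t}-1)^2\le A+z(1+\sqrt A+4z)\le(\sqrt A+2z)^2,$$

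which is the claim for $2t$. Monotonicity of $K_t$ covers the other values of $t$. □

### A.2 The batch limit

We first bound survival when fitness does not respond to the population.

**Lemma 2 (Fitness fixed in advance).** *Let $Z_0=x\ge1$ and $Z_s\mid Z_{s-1}\sim\operatorname{Poisson}(f_sZ_{s-1})$, where the $f_s>0$ are arbitrary deterministic numbers. For an absolute constant $c_*>0$,*

$$\mathbb E\Big[\exp\Big(c_*\sum_{s=1}^t\frac1{Z_s}\Big);\ 1\le Z_t\le n\Big]\le2n^{2/3}.$$

*Proof.* Put $m=x\prod_sf_s$. We prove one bound that is useful for small $m$ and one that is useful for large $m$.

*Small $m$.* Let $Z\sim\operatorname{Poisson}(\mu)$. The function $\mu\mapsto\operatorname{Var}\sqrt Z$ is positive and continuous. It is asymptotic to $\mu$ at zero and tends to $1/4$ at infinity. Hence it is at least $c_1\min(\mu,1)$ for some $c_1\in(0,1)$, and

$$\mathbb E\sqrt Z\le\sqrt\mu-\tfrac{c_1}2\min(\mu^{1/2},\mu^{-1/2}).$$

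Also $\mathbb E[1/Z;Z\ge1]\le\min(\mu,2/\mu)$, so

$$\mathbb E[Z^{-1/2};Z\ge1]\le\sqrt2\min(\mu^{1/2},\mu^{-1/2}).$$

Take $c_0=c_1/6$. Since $\sqrt Ze^{c_0/Z}\le\sqrt Z+2c_0/\sqrt Z$ for $Z\ge1$, we obtain $\mathbb E[\sqrt Ze^{c_0/Z};Z\ge1]\le\sqrt\mu$. Applying this successively at times $t,t-1,\dots,1$ gives

$$\mathbb E\big[\sqrt{Z_t}\,e^{c_0\sum_s1/Z_s};\,Z_t\ge1\big]\le\sqrt m.\tag{2}$$

*Large $m$.* For $\lambda>0$, set $u_t=\lambda$ and $u_{s-1}=f_s(1-e^{-u_s})$. Then $\mathbb Ee^{-\lambda Z_t}=e^{-xu_0}$. The inequality $u^2e^{-u}\le(1-e^{-u})^2$ gives

$$\frac{du_0}{d\lambda}=\prod_sf_se^{-u_s}\le\prod_s\frac{u_{s-1}^2}{f_su_s^2}=\frac{xu_0^2}{\lambda^2m}.$$

Therefore

$$\mathbb E[Z_te^{-\lambda Z_t}]\le\frac{(xu_0)^2e^{-xu_0}}{\lambda^2m}\le\frac1{\lambda^2m}.$$

Taking $\lambda=1/n$ yields

$$\Pr\{1\le Z_t\le n\}\le en^2/m.\tag{3}$$

Set $c_*=2c_0/3$. By Hölder's inequality and Eqs. (2) and (3), the expectation in the lemma is at most $(\sqrt m)^{2/3}(en^2/m)^{1/3}\le2n^{2/3}$. □

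We next show that the fitness vector of any selector has a short approximate description. Write $d(f,f')=f\log(f/f')-f+f'$.

**Lemma 3 (Describing fitness).** *Fix a selector and an integer $R\ge1$. There is a family of positive vectors $\hat f(\omega)$, indexed by $\omega\in\{1,\dots,K_0\}^{R(N-1)}$, such that every $p$ has an index $\omega$ with*

$$\sum_ip_i\,d\big(f_i(p),\hat f_i(\omega)\big)\le N/R.$$

*Proof.* Given a list $z$ of $N-1$ modes, insert $i$ at a uniformly random position. Let $\gamma_i(z)\in[0,1]$ be the probability that the selector returns the inserted candidate. Then $f_i(p)=N\,\mathbb E\gamma_i(z)$ for $z\sim p^{\otimes(N-1)}$. For $\omega=(z^1,\dots,z^R)$, define

$$S_i=\sum_{j=1}^R\gamma_i(z^j),\qquad\hat f_i(\omega)=\frac NR(1+S_i).$$

Draw all entries of $\omega$ independently from $p$. Then $\mathbb E\hat f_i=f_i+N/R$. If $f_i>0$, the bound $y^\gamma\le1-\gamma(1-y)$ for $y,\gamma\in[0,1]$ gives

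$$\mathbb E\frac1{1+S_i}=\int_0^1\mathbb Ey^{S_i}\,dy\le\int_0^1\Big(1-\frac{f_i}N(1-y)\Big)^Rdy\le\frac N{Rf_i}.$$

Thus $\mathbb E[f_i/\hat f_i]\le1$, and Jensen's inequality gives $\mathbb E\,d(f_i,\hat f_i)\le N/R$. This also holds when $f_i=0$. Average over $i$ with weights $p_i$, and choose an $\omega$ that is no worse than the mean. □

*Proof of Theorem 1.* In generation $s$, let $\omega_s$ be an index supplied by Lemma 3 for that generation's selector and $p=X^{s-1}/n$. Let $P$ be the law of $(\omega_1,X^1,\dots,\omega_t,X^t)$.

Define a reference law $Q$ with the same initial state. Under $Q$, each $\omega_s$ is uniform and independent of the past. Given $\omega_s$ and the past, the counts $X_i^s$ are independent Poisson variables with means $X_i^{s-1}\hat f_i^s(\omega_s)$.

For counts $X$ of total $n$, comparison of the two mass functions gives

$$\operatorname{KL}\Big(\operatorname{Multinomial}(n,T(X/n))\,\Big\|\,\bigotimes_i\operatorname{Poisson}(X_i\hat f_i)\Big)=\log\frac{n!\,e^n}{n^n}+\sum_iX_i\,d(f_i,\hat f_i).$$

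Take $R=\lceil\sqrt{n/\log n}\rceil$. The chain rule and $n!e^n/n^n\le e\sqrt n$ imply

$$\operatorname{KL}(P\|Q)\le t\Big(RN\log n+\frac{nN}R+\log(e\sqrt n)\Big)\le CtN\sqrt{n\log n}.$$

Now put

$$F=c_*\sum_{i:\,1\le X_i^t\le n}\ \sum_{s=1}^t\frac1{X_i^s}.$$

Under $Q$ and given all the indices, the modes are independent processes of the form in Lemma 2. Hence $\mathbb E_Qe^F\le(3n)^{K_0}$.

Under $P$, the $K_t$ final modes hold at most $n$ items at each earlier time. Cauchy–Schwarz therefore gives $F\ge c_*tK_t^2/n$. The entropy inequality $\mathbb E_PF\le\operatorname{KL}(P\|Q)+\log\mathbb E_Qe^F$ yields

$$\mathbb EK_t^2\le CNn^{3/2}\sqrt{\log n}+\frac{CnK_0\log n}t.$$

The same argument applies from any later generation, conditionally on the history. Lemma 1 completes the proof. □

### A.3 The continual limit

*Proof of Theorem 2.* First take $b=0$. In this proof, $s=1,\dots,nt$ counts steps. Step $s$ deletes an item of mode $J_s$ from $X^{s-1}$, leaving $Y^s$. It then adds an item of mode $I_s$, giving $X^s$. Let $\kappa_s$ be the number of modes in $Y^s$, which equals the number in $X^s$. Put $\delta=1/K_0$, and let $E\le K_0$ be the number of modes lost. We construct two nonnegative variables with mean at most one.

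*Reversing the selector.* Let $X=Y+e_i$, where $Y$ has total $n-1$ and $Y_i\ge1$. The polynomial $T_i(y)/y_i$ has nonnegative coefficients, so $T_i(X)/X_i\ge T_i(Y)/Y_i$. By homogeneity,

$$\frac{T_i(X/n)}{T_i(Y/(n-1))}\ge\Big(1-\frac1n\Big)^N\frac{X_i}{Y_i}\tag{4}$$

whenever the denominator is positive.

Define a backward process as follows. Choose $X^{nt}$ uniformly among the count vectors of total $n$ on $K_0$ modes. There are at most $(n+1)^{K_0-1}\le n^{K_0}$ of them. At step $s$, remove an item of mode $i$ with probability $T_i^s(X^s/n)$, obtaining $Y^s$. Then add an item of mode $j$ with probability

$$\frac{Y_j^s+1}{n+\kappa_s}\ \text{ if }Y_j^s\ge1,\qquad\frac\delta{n+\kappa_s}\ \text{ if }Y_j^s=0.$$

These probabilities sum to at most one; the process is killed with the remaining probability.

Let $\Lambda$ be the backward probability of the realised path, including its labels $I_s,J_s$, divided by its forward probability. Then $\mathbb E\Lambda\le1$. The forward probability of deleting $J_s$ is $(Y_{J_s}^s+1)/n$, so Eq. (4) gives

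$$\Lambda\ge n^{-K_0}\delta^E\Big(1-\frac1n\Big)^{Nnt}\prod_s\frac{X_{I_s}^s}{Y_{I_s}^s}\cdot\frac1{1+\kappa_s/n}.$$

*Random deletion.* Set $v(x)=(x-1)/x$ for $x\ge2$, and $v(1)=\delta$. Given the past, the mean of $v(X_{J_s}^{s-1})$ is at most $1-(\kappa_{s-1}-1)/n$. Therefore

$$\Lambda'=\prod_s\frac{v(X_{J_s}^{s-1})}{1-(\kappa_{s-1}-1)/n}$$

satisfies $\mathbb E\Lambda'\le1$.

*Cancellation.* Let $W(X)$ be the product of the positive coordinates of $X$. An insertion multiplies $W$ by $X_{I_s}^s/Y_{I_s}^s$. A deletion multiplies it by $v(X_{J_s}^{s-1})$, except that the loss of a mode leaves it unchanged. Hence

$$\prod_sv(X_{J_s}^{s-1})\frac{X_{I_s}^s}{Y_{I_s}^s}=\delta^E\,\frac{W(X^{nt})}{W(X^0)}\ge\delta^En^{-K_0}.$$

Since $\kappa_{s-1}\ge\kappa_s\ge K_t$,

$$\Big(1+\frac{\kappa_s}n\Big)\Big(1-\frac{\kappa_{s-1}-1}n\Big)\le1+\frac1n-\frac{K_t(K_t-1)}{n^2}.$$

Moreover $\delta^E\ge n^{-K_0}$, and $(1-1/n)^{Nn}\ge e^{-(N+1)}$ because $N\le n-1$. Combining these estimates,

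$$\Lambda\Lambda'\ge n^{-4K_0}\exp\Big(t\Big[\frac{K_t(K_t-1)}n-N-2\Big]\Big).$$

Cauchy–Schwarz gives $\mathbb E\sqrt{\Lambda\Lambda'}\le1$, and so

$$\mathbb E\exp\Big(\frac{tK_t(K_t-1)}{2n}\Big)\le n^{2K_0}e^{t(N+2)/2}.\tag{5}$$

*Adding the monitor.* Each of the $2^{bt}$ message sequences determines a schedule. The joint probability of a message sequence and a path is at most the probability of that path under this schedule. Thus Eq. (5) holds with an extra factor $2^{bt}$ on the right. Jensen's inequality gives

$$\mathbb E(K_t-1)^2\le n(N+2+2b)+\frac{4nK_0\log n}t.$$

This also holds conditionally from any later generation. Apply Lemma 1. □

### A.4 The equalising schedule

Throughout this section, $n$ exceeds a sufficiently large absolute constant and $100\le N\le\sqrt n$. We call a generation a *round*.

**Parameters.** Set

$$h=\lceil\sqrt{\log_2n}\rceil,\quad g=2^h,\quad\alpha=\tfrac14n^{-3/\lfloor N/2\rfloor},\quad\varepsilon=g^{-2},\quad\tau=\alpha g^{-10}.$$

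Then $g=n^{o(1)}$, while $g$ exceeds every fixed power of $\log n$. Also $\alpha\ge\frac14n^{-0.06}$.

Let $M=g^r$ be the largest power of $g$, and then $K$ the largest multiple of $M$, such that

$$M\le\frac{\alpha^4N\sqrt n}{g^{24}},\qquad K^2\le\frac{\alpha^2Mn}{g^{24}}.\tag{6}$$

We have $1\le r\le h$. Since $N\le\sqrt n$, we also have $M\le\alpha^4n/g^{24}$, so $K\ge M$. Consequently

$$K\ge\tfrac12\alpha^3\sqrt N\,n^{3/4}g^{-25}\ge\sqrt N\,n^{3/4-20/N-o(1)},$$

uniformly in $N$.

Divide $K$ modes into cohorts of size $M$, and add one *reservoir* mode. At each time, one cohort is *active* and the others *rest*. Define

$$p_{\rm rest}=\frac\alpha{8K},\qquad p_{\rm work}=\frac\alpha{8M}.$$

Initially each of the $K$ modes has $\lceil np_{\rm rest}\rceil$ items, and the reservoir has the remainder. A state is *safe* if every resting frequency is at most $e\,p_{\rm rest}$ and every active frequency is at most $e\,p_{\rm work}$. In a safe state, the non-reservoir modes have total frequency at most $\alpha$.

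Label the active modes by words of length $r$ over $g$ letters. A *level-$\ell$ block* consists of the modes that share a given prefix of length $\ell$. Thus level $0$ is the whole cohort and level $r$ consists of single modes. The *deviation* of a block $B$ with total frequency $p_B$ is

$$u_B=\log\frac{p_B}{|B|\,p_{\rm work}}.$$

For a parent block, $e^u$ is the mean of $e^u$ over its $g$ children.

**Three kinds of round.** The selector prescribes a delivery probability for each non-reservoir slot of the pool. A resting slot always gets $1/N$. Active slots are treated in one of three ways.

(a) *Scaling by $\phi\in(0,2]$.* Each active slot gets $\phi/N$.

(b) *Damping.* An active slot gets $\alpha/(8N)$ if the cyclically next slot is active, and $(1+\alpha/8)/N$ otherwise.

(c) *Pairing.* The $G=g^\ell$ blocks of a level $\ell\ge1$ are matched in pairs. Put $N'=\min(N,\lceil\sqrt G\rceil)$ and $\Gamma=8\log^4n$. An active slot among the first $N'$ gets $1/\Gamma$ times the number of those $N'$ slots that lie in its partner block. Other active slots get zero.

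A pool is *bad* if more than $N/2$ of its slots are non-reservoir, or if in case (c) the active probabilities sum to more than $1/2$. On a bad pool, the selector returns the first slot. On any other pool, the prescribed probabilities sum to at most one, and the remainder goes to a reservoir slot.

**Lemma 4 (Effect of one round).** *In a safe state, every non-reservoir mode satisfies $|T_i-\bar f_ip_i|\le2p_i/n^2$. Here $\bar f_i=1$ for resting modes. For active modes, in cases (a), (b) and (c) respectively,*

$$\bar f_i=\phi,\qquad\bar f_i=1+\tfrac\alpha8(1-e^u),\qquad\bar f_i=\phi_Ge^{u_{B'}},$$

*where $u$ is the deviation of the cohort, $B'$ is the partner of the block containing $i$, and*

$$\frac\alpha{16\Gamma}\min\Big(\frac{N^2}M,1\Big)\le\phi_G:=\frac{\alpha N'(N'-1)}{8G\Gamma}\le1.$$

*Proof.* Taking expectations of the prescribed probabilities over all pools gives exactly $\bar f_ip_i$. The bounds on $\phi_G$ follow from $\frac12\min(N^2,G)\le N'(N'-1)\le4G$ and $G\le M$.

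It remains to control bad pools. Condition on one slot having mode $i$. The first kind of bad pool needs at least $\lfloor N/2\rfloor$ further non-reservoir slots. This has probability at most

$$2^{N-1}\alpha^{\lfloor N/2\rfloor}\le(4\alpha)^{\lfloor N/2\rfloor}=n^{-3}.$$

For the second kind, reveal the first $N'$ slots one at a time, starting with the conditioned slot if it is among them. Let $H$ count the slots that fall in a pair of blocks already seen. Each pair of blocks has frequency at most $1/G$. Hence $H$ is dominated by a $\operatorname{Binomial}(N',N'/G)$ variable, whose mean is at most $4$, and $\Pr\{H>\log^2n\}\le n^{-3}$. At most $2H$ slots have a partner present. If $H\le\log^2n$, the active probabilities therefore sum to at most $4H^2/\Gamma\le1/2$.

On a bad pool, the actual and prescribed probabilities of a slot differ by at most $N$. Summing over the slots bounds the error by $N\cdot p_i\cdot2n^{-3}\cdot N\le2p_i/n^2$. □

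Call a round *accurate* if it multiplies the count of each active mode $i$ by $\bar f_ie^{\eta_i}$ with $|\eta_i|\le\tau$.

**The equaliser.** An *addition* is a pairing round followed by scaling rounds of total factor $1/\phi_G$. We have $1/\phi_G\le n$ by Eq. (8) below, so $\lceil\log_2n\rceil$ scaling rounds suffice. Up to the errors $\eta_i$, an addition adds $u_{B'}$ to the deviation of every mode in $B$.

Define procedures $\mathcal E_\ell$ recursively. The procedure $\mathcal E_0$ consists of $\lceil g/\alpha\rceil$ damping rounds. For $\ell\ge1$, the procedure $\mathcal E_\ell$ has three parts:

1. Run $\mathcal E_{\ell-1}$.
2. Identify the $g$ children of each level-$(\ell-1)$ block with $\{0,1\}^h$. Perform $h$ additions at level $\ell$, the $j$-th pairing siblings that differ only in bit $j$.
3. Run $\mathcal E_{\ell-1}$ again.

A *service* scales the active cohort up by $K/M$, runs $\mathcal E_r$, and scales it down by $M/K$ in one round. The schedule serves the cohorts cyclically. It depends only on $n$, $N$ and the labels.

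Since $2^r\le g$, the number of rounds in a service is at most

$$2^r\big(\lceil g/\alpha\rceil+h(1+\lceil\log_2n\rceil)\big)+\lceil\log_2n\rceil+1\le D:=2g^2/\alpha.$$

If all these rounds are accurate, the sum of $\max_i|\eta_i|$ over the service is at most $\zeta:=D\tau=2g^{-8}$.

**Lemma 5 (Equalisation).** *Let $0\le\ell\le r$. Suppose every level-$\ell$ block has $|u_B|\le\varepsilon$ when $\mathcal E_\ell$ starts, and all rounds are accurate. After each damping round and each complete addition, these blocks have $|u_B|\le(4g+3\ell)\varepsilon$. At the end, they have $|u_B|\le(\ell+1)g^{-6}$.*

*Proof.* We use induction on $\ell$. For $\ell=0$, a damping round sends $u$ to $u+\log(1+\frac\alpha8(1-e^u))$, up to an error $\tau$. This map fixes zero and has derivative in $[0,1-\alpha/16]$ on $[-\varepsilon,\varepsilon]$. Since $\tau\le\alpha\varepsilon/16$, the deviation stays in that interval. At the end,

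$$|u|\le\varepsilon e^{-g/16}+16\tau/\alpha\le g^{-6}.$$

Now let $\ell\ge1$. Write $A$ for a level-$(\ell-1)$ block and $B$ for one of its children. Apart from errors, every round of $\mathcal E_{\ell-1}$ multiplies all modes in $A$ by a common factor. A call to $\mathcal E_{\ell-1}$ therefore changes $u_B-u_A$ by at most $2\zeta$.

*First call.* Initially $|u_A|\le\varepsilon$ and $|u_B-u_A|\le2\varepsilon$. The induction hypothesis applies, and during the call

$$|u_B|\le(4g+3(\ell-1))\varepsilon+2\varepsilon+2\zeta\le(4g+3\ell)\varepsilon.$$

At its end, $|u_A|\le g^{-5}$ and $|u_B|\le3\varepsilon$. Using $\sum_{B\subset A}e^{u_B}=ge^{u_A}$ and $|e^u-1-u|\le u^2$ for $|u|\le1$, we get

$$\Big|\sum_{B\subset A}u_B\Big|\le g|e^{u_A}-1|+9g\varepsilon^2\le10g^{-3}.\tag{7}$$

*Additions.* After $j$ additions, each $u_B$ is the sum of the starting deviations of the $2^j$ siblings that agree with $B$ outside the first $j$ bits. The error is at most $2^j\zeta$. Hence $|u_B|\le3g\varepsilon+g\zeta\le4g\varepsilon$ throughout.

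After $h$ additions, every child of $A$ is within $g\zeta$ of the sum in Eq. (7), and so is $u_A$. In particular,

$$|u_A|\le10g^{-3}+g\zeta\le\varepsilon,\qquad|u_B-u_A|\le2g\zeta.$$

*Second call.* The induction hypothesis applies again, and the intermediate bound follows as in the first call. At the end,

$$|u_B|\le\ell g^{-6}+2g\zeta+2\zeta\le(\ell+1)g^{-6}.\qquad\square$$

*Proof of Theorem 3.* Put $x=np_{\rm rest}$. A *failure* is an inaccurate round, or a resting count leaving $[xe^{-\varepsilon/2},xe^{\varepsilon/2}]$.

*Before the first failure.* Each cohort enters its service within a factor $e^{\varepsilon/2}$ of $p_{\rm rest}$. It thus starts $\mathcal E_r$ with deviations at most $\varepsilon/2+\zeta\le\varepsilon$. By Lemma 5, all deviations are at most $(4g+3r)\varepsilon\le1/4$ after each damping round and each addition. The lemma applies to unfinished services too, since its proof runs forward in time. Within an addition, the frequencies stay between $e^{-1}\phi_Gp_{\rm work}$ and $e\,p_{\rm work}$.

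All states are therefore safe, and no mode is lost. Each cohort leaves its service within a factor $e^{\varepsilon/4}$ of $p_{\rm rest}$, because $(r+1)g^{-6}+\tau\le\varepsilon/4$. It remains to bound the probability of a first failure.

*Active modes.* Eq. (6) and the lower bound on $\phi_G$ give

$$x\ge\frac{g^{24}}{8\alpha^2},\qquad n\phi_Gp_{\rm work}\ge\frac{\alpha^2n}{128\Gamma}\min\Big(\frac{N^2}{M^2},\frac1M\Big)\ge\frac{g^{24}}{128\Gamma\alpha^2}.\tag{8}$$

So, until the first failure, every active mode has $n\bar f_ip_i\ge g^{23}/\alpha^2$ in every round. Its next count is binomial, and by Lemma 4 its mean is within $2/n$ of $n\bar f_ip_i$. A Chernoff bound with relative error $\tau/3$ shows that $|\eta_i|>\tau$ has conditional probability at most $2\exp(-cg^3)\le e^{-g}$.

*Resting modes.* A rest lasts at most $L=DK/M$ rounds, and Eq. (6) gives $L/x\le16g^{-22}$. Every rest, including the first, starts with a count within a factor $e^{\varepsilon/4}$ of $x$. A failure therefore requires the count to move by at least $\varepsilon x/5$.

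Stop the process at the first failure. By Lemma 4, the total drift during the rest is at most $4xL/n^2\le\varepsilon x/20$. Each next count $Z$ is conditionally binomial with mean at most $3x$, so

$$\mathbb Ee^{\lambda(Z-\mathbb EZ)}\le e^{3\lambda^2x}\qquad(|\lambda|\le1).$$

Apply the maximal inequality to the resulting exponential supermartingales, with $\lambda=\pm g/(\varepsilon x)$. The sum of the centred increments reaches $\varepsilon x/8$ in absolute value with probability at most

$$2\exp\big(-g/8+3g^6L/x\big)\le3e^{-g/8}.$$

Since $1/8+1/20<1/5$, this bounds the probability that the mode causes the first failure during that rest.

A union bound over modes, rounds and rests bounds the probability of a failure within $t$ rounds by $8nte^{-g/8}$. Finally, $g\ge2^{1.2\sqrt{\log n}}$, so this is at most $t\exp(-2^{\sqrt{\log n}})$. □

### A.5 Density in the continual loop

*Proof of Theorem 4.* Put $\sigma=N/(144K)$.

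*Rare modes have an advantage.* We claim that, for every $p$ supported on at most $K$ modes,

$$0<p_i\le\frac1{288K}\quad\Longrightarrow\quad f_i(p)\ge1+\sigma.\tag{9}$$

By symmetry, $f_i$ is $N$ times the probability that the first slot is delivered, given that it has mode $i$. With probability at least $1-Np_i$, no other slot has mode $i$. Given this, the other slots are independent draws from a law $p'$ on at most $K$ modes.

Let $H$ count the slots whose mode is repeated in the pool. The remaining $N-H$ slots, including the first, are the least crowded. Since $k\le N/2$, the first slot is delivered with probability

$$\frac1{\max(k,N-H)}\ge\frac1{N-H/2}\ge\frac1N\Big(1+\frac H{2N}\Big).$$

Modes with $p'_j\ge1/(2K)$ carry at least half the mass of $p'$. Using $3\le N\le K$,

$$\mathbb EH\ge\frac{N-1}2\Big(1-e^{-(N-2)/(2K)}\Big)\ge\frac{(N-1)(N-2)}{8K}\ge\frac{N^2}{36K}.$$

Hence $f_i\ge(1-Np_i)(1+2\sigma)\ge1+2\sigma-2Np_i$, which proves Eq. (9).

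*Extinction is unlikely.* Fix a mode $i$. Put $a=(n-1)/(288K)$ and $V=(1+\sigma)^{-X_i}$, and let $V'$ be the value of $V$ after one step. Suppose $X_i=x\le a$. If $y$ copies remain after the deletion, Eq. (9) gives

$$\mathbb E[V'\mid y]\le(1+\sigma)^{-y}\Big(1-\frac{\sigma y}{n-1}\Big).$$

Now $y=x-1$ with probability $x/n$, and $y=x$ otherwise. Therefore

$$\frac{\mathbb EV'}V\le1+\frac{\sigma x}n-\frac{\sigma x(n-x)+\sigma(1+\sigma)x(x-1)}{n(n-1)}\le1.$$

If instead $x>a$, then $V'\le(1+\sigma)^{1-a}$. The initial count is at least $a$, so after $nt$ steps

$$\Pr\{X_i=0\}\le\mathbb EV\le(nt+1)(1+\sigma)^{1-a}\le4nt\,e^{-\sigma a/2}.$$

Since $\sigma a/2\ge c\,nN/K^2$, a union bound over the $K\le n$ modes proves the theorem. □
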